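# Identifying Relevant Components before Generalization in a Sparse Bayesian Kernel Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a Bayesian kernel classifier learns about its kernel from too few examples to predict a label. Consider Gaussian process classification with a symmetric monotone activation and any correctly specified prior on kernels with unit diagonal and eigenvalues at most $1/d$. For $M=o(d)$, under a fourth-moment condition, we prove that $M$ examples carry the same information about the kernel as one observation of it in white noise, up to $o(M^2/d)$. We apply this to a kernel version of the sparse Bayesian classifier, with Gaussian or spherical inputs and a polynomial kernel of lowest harmonic degree $p\ge2$. When a fixed fraction of the $N$ components is relevant, identification sets in at $M\asymp N^{(p+1)/2}$, although the generalization error tends to $1/2$ for all $M=o(N^p)$. We prove a replica symmetric formula for the mutual information and, outside countably many sampling rates, find the limit law of the posterior relevance probabilities. Finally, we give an algorithm of cost $O(MN^p)$ that attains the Bayes-optimal identification error to any fixed accuracy whenever the saddle point equation has a unique solution.

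**Keywords:** Bayesian classification, kernel method, variable selection, replica symmetry, belief propagation

## 1. Introduction

In the analysis of high dimensional data, knowing which components influence a label is often as valuable as predicting it. This is particularly so in genetics, where examples are scarce and a component may act only through its interactions with others.

Uda and Kabashima [1] approached redundancy in such data by attaching a pruning variable $c_l\in\{0,1\}$ to each input of a Bayesian perceptron. They analyzed the resulting sparse Bayesian classifier (SBC) by the replica method and implemented it by belief propagation (BP). They also named two further directions: the extension to kernel classifiers, and the identification of the relevant components.

Taken together, these lead to a regime that the linear theory does not reach. A perceptron has as many weights as pruning variables, and both are learned on the same scale. A kernel of degree $p$ has of order $N^p$ weights but still only $N$ pruning variables. To find out whether the latter can be learned first, one must control exponentially many non-Gaussian marginal likelihoods, all built from the same inputs.

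The aim of this paper is to solve this problem for a correctly specified model. The main tool, Theorem 1, holds for any family of unit-diagonal kernels with small eigenvalues and small fourth moments. It says that the data are as informative as if the $\binom M2$ products $y^\mu y^\nu$ were independent noisy measurements of the kernel, even though they are generated by only $M$ bits. For polynomial kernels of lowest harmonic degree $p\ge2$ and isotropic inputs, this gives the exact limits of identification (Theorem 2 and its corollary). Theorem 3 gives a tractable algorithm that attains them when a fixed fraction of the components is relevant and the saddle point is unique.

For linear classifiers, the replica formula was proved in [2] and extended to some sublinear sparsities in [3]. For nonlinear rules, conditions for consistent selection are given in [4, 5]. It is known that some structure can be found before prediction is possible. Examples are the estimation of learnability [6], subspace recovery by kernel regression [7], and, closest to our setting, feature selection for Boolean $k$-juntas [8]. The sample complexity of the last problem is of order $\sqrt{2^kH}+H$, where $H=\ln\binom Nk$. These works give rates or consistency conditions, whereas we obtain exact error curves.

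The use of the products $y^\mu y^\nu$ to choose a kernel goes back to kernel–target alignment [9]. Reductions to a Gaussian channel are known for conditionally independent observations of a low-rank matrix [10], and that independence is absent here. After the reduction we meet the spiked tensor model solved in [11], for which we adapt the argument of [12].

Section 2 defines the classifier. Section 3 proves the reduction to a Gaussian channel, and section 4 derives the replica symmetric (RS) solution. Section 5 develops the algorithm. Section 6 is a summary.

## 2. Sparse Bayesian Kernel Classifier

Let $f:\mathbb R\to[0,1]$ be nondecreasing and nonconstant, with $f(u)+f(-u)=1$. Put $F=2f-1$ and $b=E[ZF(Z)]\in(0,1]$, where $Z$ always denotes a standard normal variable. A step function with label noise $\kappa$, as used in [1], has $b=(1-2\kappa)\sqrt{2/\pi}$.

A hyperparameter $\theta$ is drawn from a prior $\pi$. It selects a feature map $\phi_\theta(x)\in\ell^2$, jointly measurable in $(\theta,x)$, with $|\phi_\theta(x)|=1$. The kernel is $K_\theta(x,x')=\phi_\theta(x)\cdot\phi_\theta(x')$. The teacher is $g(x)=w\cdot\phi_\theta(x)$, where $w$ has independent standard normal entries. The data $D^M=\{(x^\mu,y^\mu)\}_{\mu\le M}$ have independent inputs with law $P_{\rm in}$ and conditionally independent labels $y=\pm1$ with
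$$P(y\mid x,\theta,w)=f\big(y\,g(x)\big).$$
Integrals over inputs, and inner products and norms of functions or kernels, are taken with respect to $P_{\rm in}$ or $P_{\rm in}^{\otimes2}$. We also write $K_\theta$ for the integral operator.

For the **kernel SBC**, $\theta$ is a pruning vector $c\in\{0,1\}^N$, uniformly distributed subject to $\sum_lc_l=k$. This is the microcanonical constraint of [1]. The inputs are standard Gaussian, and $\omega=(c_lx_l)/|(c_lx_l)|$ is the direction of the pruned input. We take
$$K_c(x,x')=\sum_{j=p}^{p'}a_jG_j(\omega\cdot\omega'),\qquad a_j\ge0,\quad a_p>0,\quad\sum_ja_j=1. \tag{1}$$
Here $p,p'$ and the $a_j$ are fixed, and $G_j$ is the Gegenbauer polynomial of the sphere in $\mathbb R^k$, normalized by $G_j(1)=1$. The eigenfunctions of $K_c$ are the spherical harmonics in $\omega$. Degree $j$ has eigenvalue $a_j/d_j$ and multiplicity $d_j\sim k^j/j!$.

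The case $p=p'=1$ is a pruned perceptron as in [1]. We assume $p\ge2$. The labels depend only on the direction of $x$, so inputs uniform on a sphere are covered as well: multiply them by independent radii.

For $T\subset\{1,\dots,N\}$ write $x_T=\prod_{l\in T}x_l$ and $c_T=\prod_{l\in T}c_l$. The overlap of two pruning vectors is $R(c,c')=c\cdot c'/k$.

**Lemma 1.** *Let $k\to\infty$ and $d=d_p/a_p$. The following hold uniformly in $N,c,c'$.*

*(a) For large $k$ the largest eigenvalue of $K_c$ is $1/d$. For each fixed $j$, $\iint K_c^{2j}=O(d^{-j})$.*

*(b) If $|T|=|T'|=p$, then $\langle x_T,K_cx_{T'}\rangle=\delta_{TT'}c_T\chi_k^2/d$, where $\chi_k\to1$.*

*(c) $\langle K_c,K_{c'}\rangle=(a_p/d)\big(R(c,c')^p+o(1)\big)$.*

*Proof.* Let $r=|(c_lx_l)|$, which is independent of $\omega$. For fixed $\omega'$, the function $r^jG_j(\omega\cdot\omega')$ is a polynomial of degree $j$ in $x$. Gaussian hypercontractivity therefore bounds each $L^s$ norm of $G_j$ by a constant times its $L^2$ norm $d_j^{-1/2}$. Together with the list of eigenvalues, this gives (a).

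If $c_T=0$, then $K_cx_T=0$. Otherwise $x_T$ is a harmonic polynomial in the relevant inputs, so $E[x_T\mid\omega]=\chi_ke_T(\omega)$. Here the $e_T$ are orthonormal harmonics of degree $p$, and $\chi_k=Er^p/(Er^{2p})^{1/2}\to1$. This gives (b).

Put $\tilde K_c=d^{-1}\sum_{|T|=p}c_Tx_Tx'_T$. Each of $\|K_c\|^2$, $\|\tilde K_c\|^2$ and $\langle K_c,\tilde K_c\rangle$ equals $(1+o(1))a_p/d$, so $\|K_c-\tilde K_c\|^2=o(1/d)$. Since $\langle\tilde K_c,\tilde K_{c'}\rangle=d^{-2}\binom{kR}{p}$, (c) follows. ∎

## 3. Reduction to a Gaussian Channel

In this section the kernel family, the prior and the input law are arbitrary. We assume that, for some $d$ and some $\varepsilon\in(0,1]$, and for all $\theta$,
$$\|K_\theta\|_{\rm op}\le\frac1d,\qquad \iint K_\theta^4\le\frac\varepsilon d,\qquad M\le\varepsilon d. \tag{2}$$
The symbol $\lesssim$ hides absolute constants, and $W$ denotes independent standard white noise on the relevant Hilbert space. Put $Y_\lambda=\sqrt\lambda K_\theta+W$.

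**Theorem 1.** *Under (2), with $\lambda_M=b^4\binom M2$,*
$$\big|I(\theta;D^M)-I(\theta;Y_{\lambda_M})\big|\lesssim\varepsilon^{1/8}M^2/d. \tag{3}$$
*Moreover, every classifier has generalization error at least $\frac12-\frac12\sqrt{M/d}$, even if it is told $\theta$.*

The bound is uniform in the prior. It therefore remains true if both observations are supplemented by side information that is independent of them given $\theta$.

The proof replaces the examples one at a time by Gaussian observations. We repeatedly use a consequence of (2):
$$\int\big(v\cdot\phi_\theta(x)\big)^2\le|v|^2/d\qquad(v\in\ell^2). \tag{4}$$
In particular, $\|K_\theta(\cdot,x)\|^2\le1/d$ for every $x$.

### 3.1 Linearization of the predictive probability

For $m\le M$ define
$$u_\theta(x)=E[F(g(x))\mid D^m,\theta],\qquad L_\theta(x)=\sum_{\mu\le m}y^\mu K_\theta(x,x^\mu).$$

**Lemma 2.** *Conditionally on any $\theta$,*
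$$E\|u_\theta\|^2\le\frac md,\qquad E\|L_\theta\|^2\le\frac{2m}d,\qquad E\!\int u_\theta^4\lesssim\varepsilon^{1/2}\frac md,\qquad E\|u_\theta-b^2L_\theta\|^2\lesssim\varepsilon^{1/4}\frac md .$$

*Proof.* We drop $\theta$ and write $\phi_\mu=\phi(x^\mu)$. Expand $F=\sum_{j\,\rm odd}F_j\,{\rm he}_j$ in orthonormal Hermite polynomials, so that $F_1=b$ and $\sum F_j^2\le1$. Given their inputs, two labels have covariance $\sum_jF_j^2K^j$, which is at most $|K|$ in modulus. Hence $v=\sum_\mu y^\mu\phi_\mu$ satisfies $E|v|^2\le(1+\varepsilon)m$. Since $L=v\cdot\phi$, the second bound follows from (4).

*Step 1.* Let $G$ be the Gram matrix of the $\phi_\mu$. Then $E\|G-I\|_F^2\le m^2/d\le\varepsilon m$. Let $\Pi$ project onto their span, and put
$$r(x)=|\Pi\phi(x)|\le1,\qquad t(x)=\sum_\mu K(x,x^\mu)^2.$$
By (4), $\int r^2\le m/d$. The nonzero eigenvalues of $\sum_\mu\phi_\mu\phi_\mu^{\mathsf T}-\Pi$ are among those of $G-I$, so (4) also gives $\int|r^2-t|\le\sqrt m\,\|G-I\|_F/d$. Further, $E\int t^2\le m\varepsilon/d+m^2/d^2$. From $r^4\le|r^2-t|+r^2t$ we get $r^4\le2|r^2-t|+t^2$. Therefore
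$$E\int r^4\le4\varepsilon^{1/2}m/d. \tag{5}$$

*Step 2.* Fix the inputs and put $\gamma=\Pi w\cdot\phi(x)\sim\mathcal N(0,r^2)$. Mehler's formula gives
$$\tilde u:=E[F(g(x))\mid\Pi w]=\sum_jF_jr^j\,{\rm he}_j(\gamma/r),$$
with $\tilde u=0$ if $r=0$. Thus $E_w\tilde u^2\le r^2$ and $E_w(\tilde u-b\gamma)^2\le r^6$. Because $|\tilde u|\le1$, we have $\tilde u^4\le16\gamma^4+4(\tilde u-b\gamma)^2$, and so $E_w\tilde u^4\le52r^4$.

The labels depend on $w$ only through $\Pi w$, so $u=E[\tilde u\mid D^m]$. Jensen's inequality and (5) give the first and third bounds. With $\bar w=E[\Pi w\mid D^m]$, they also give
$$E\|u-b\,\bar w\cdot\phi\|^2\le4\varepsilon^{1/2}m/d.$$
Since $E[\bar w\cdot v]=bm$, we have $E|\bar w-bv|^2\le E|\bar w|^2-b^2m+\varepsilon m$. By (4), it remains to show that
$$E|\bar w|^2\le b^2m+O(\varepsilon^{1/4}m). \tag{6}$$

*Step 3.* Fix the inputs again. By polar decomposition there are orthonormal vectors $e_\mu$ with $\phi_\mu=\sum_\nu(G^{1/2})_{\mu\nu}e_\nu$. They satisfy
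$$\sum_\mu|\phi_\mu-e_\mu|^2=\|G^{1/2}-I\|_F^2\le\|G-I\|_F^2.$$
Put $z_\mu=w\cdot e_\mu$. Take independent uniform variables $U_\mu$. Set $y^\mu=1$ exactly when $U_\mu\le f(w\cdot\phi_\mu)$, and define a second label by $\tilde y^\mu=1$ exactly when $U_\mu\le f(z_\mu)$.

A fixed threshold separates two unit Gaussian projections at angle $\vartheta$ with probability at most $\vartheta/\pi$. As $f$ is monotone, $P(y^\mu\ne\tilde y^\mu)\le|\phi_\mu-e_\mu|/2$. The binary entropy obeys $h_2(s)\le2\sqrt s$, so
$$I(z;y\mid\tilde y)\le H(y\mid\tilde y)\lesssim\sum_\mu|\phi_\mu-e_\mu|^{1/2}.$$
By Jensen's inequality, the right side has mean $O(\varepsilon^{1/4}m)$ over the inputs.

Given $\tilde y$, the $z_\mu$ are independent with means $b\tilde y^\mu$, and their densities are at most twice the normal density. They are therefore sub-Gaussian with an absolute constant. The Donsker–Varadhan inequality, applied to linear functions of $z$, gives
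$$E\big|E[z\mid y,\tilde y]-b\tilde y\big|^2\lesssim I(z;y\mid\tilde y).$$
Finally, $|\bar w|\le|E[z\mid y]|$, and
$$E|E[z\mid y]|^2\le E|E[z\mid y,\tilde y]|^2=b^2m+E\big|E[z\mid y,\tilde y]-b\tilde y\big|^2.$$
Averaging over the inputs proves (6). ∎

### 3.2 Information carried by one example

Let $V_m=E\|K_\theta-E[K_\theta\mid D^m]\|^2$.

**Lemma 3.** *For every prior and every $m\le M$,*
$$\Big|I(\theta;D^{m+1})-I(\theta;D^m)-\tfrac12b^4mV_m\Big|\lesssim\varepsilon^{1/8}m/d.$$

*Proof.* A bar denotes the posterior average over $\theta$ given $D^m$. Put $\psi(u)=\ln2-h_2(\frac{1+u}2)$. It satisfies $0\le\psi(u)-u^2/2\le u^4/5$ on $[-1,1]$. The increment of information equals $E\int[\psi(u_\theta)-\psi(\bar u)]$. By Lemma 2 it is at most $m/d$, and it equals
$$\tfrac12E\|u_\theta-\bar u\|^2+O(\varepsilon^{1/2}m/d)=\tfrac12b^4E\|L_\theta-\bar L\|^2+O(\varepsilon^{1/8}m/d). \tag{7}$$
This settles $m=0$, so let $m\ge1$.

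Let $\theta'$ be a replica, that is, a conditionally independent sample from the posterior. Then $E\|L_\theta-\bar L\|^2=E\langle L_\theta,L_\theta\rangle-E\langle L_\theta,L_{\theta'}\rangle$. Let $L^-$ be defined as $L$ with the last example left out. For $\vartheta\in\{\theta,\theta'\}$, exchangeability of the examples gives
$$\frac1mE\langle L_\theta,L_\vartheta\rangle=E\langle K_\theta(\cdot,x^m),K_\vartheta(\cdot,x^m)\rangle+E\big[y^m(K_\theta L^-_\vartheta)(x^m)\big]. \tag{8}$$
We show that the right side is $E\langle K_\theta,K_\vartheta\rangle+O(\sqrt\varepsilon/d)$. Substitution into (7) then proves the lemma.

For $\vartheta=\theta$, the input $x^m$ is independent of $(\theta,L_\theta^-)$. The first term of (8) is $E\|K_\theta\|^2$. The second is at most $d^{-1}(E\|L^-_\theta\|^2)^{1/2}\le\sqrt{2\varepsilon}/d$ in modulus.

For $\vartheta=\theta'$, let $\pi^-$ be the cavity posterior given $D^{m-1}$. The quantity
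$$\langle K_\theta(\cdot,x^m),K_{\theta'}(\cdot,x^m)\rangle-\langle K_\theta,K_{\theta'}\rangle$$
is bounded by $2/d$, and it would have mean zero if $\theta'$ were drawn from $\pi^-$. The last example carries information at most $\varepsilon$. By Pinsker's inequality, the mean total variation distance between the two posteriors is at most $\sqrt\varepsilon$. This handles the first term.

For the second term, put $J=(K_\theta L^-_{\theta'})(x^m)$ and $P_y=P(y^m=y\mid x^m,D^{m-1})$. When $y^m=y$, the posterior has density at most $1/P_y$ with respect to $\pi^-$. By the Cauchy–Schwarz inequality,
$$E\big[|J|\,\big|\,D^{m-1},x^m,y^m=y\big]\le P_y^{-1}\Big(\iint J^2\,d\pi^-d\pi^-\Big)^{1/2}.$$
Multiply by $P_y$, sum over the two labels, and average. Since $x^m$ is independent of $D^{m-1}$,
$$E|J|\le2\Big(E\iint\|K_\theta L^-_{\theta'}\|^2\,d\pi^-d\pi^-\Big)^{1/2}\le\frac{2\sqrt{2\varepsilon}}d.$$
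The last step uses Lemma 2, which applies because a sample from $\pi^-$ has the same joint law with $D^{m-1}$ as the true $\theta$. ∎

### 3.3 Exchanging examples for Gaussian observations

We use the I-MMSE identity [13]. For a bounded Hilbert-valued signal $X$, the derivative of $I(X;\sqrt tX+W)$ in $t$ is half the minimum mean square error. In particular, this information is concave in $t$ and at most $\frac t2E\|X-EX\|^2$.

For any prior we have $\|K_\theta\|^2\le1/d$, so Pinsker's inequality gives
$$E\|E[K_\theta\mid Y_t]-EK_\theta\|^2\le\frac2dI(\theta;Y_t)\le\frac t{d^2}.$$
Integrating the I-MMSE identity, we obtain
$$\Big|I(\theta;Y_t)-\frac t2E\|K_\theta-EK_\theta\|^2\Big|\le\frac{t^2}{4d^2}. \tag{9}$$

*Proof of Theorem 1.* Let $I_m=I(\theta;D^m,Y_{\lambda_M-\lambda_m})$. Split the Gaussian observation in $I_m$ into conditionally independent parts $Y'$ and $Y''$, of strengths $\lambda_M-\lambda_{m+1}$ and $b^4m$. Then
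$$I_{m+1}-I_m=I(\theta;x^{m+1},y^{m+1}\mid D^m,Y')-I(\theta;Y''\mid D^m,Y').$$
Apply Lemma 3 to the prior $\pi(\cdot\mid Y')$, and (9) to the prior $\pi(\cdot\mid D^m,Y')$. Both terms equal
$$\tfrac12b^4m\,E\|K_\theta-E[K_\theta\mid D^m,Y']\|^2+O(\varepsilon^{1/8}m/d).$$
Summing over $m<M$ proves (3).

The least generalization error given $\theta$ is $\frac12-\frac12E\int|u_\theta|$ with $m=M$. The first bound of Lemma 2 completes the proof. ∎

## 4. Replica Symmetric Solution

We return to the kernel SBC and put
$$n=\frac{p!\,a_p^2b^4M^2}{2k^p}.$$
If $k,M\to\infty$ and $M=o(k^p)$, Lemma 1 shows that (2) holds with $\varepsilon\to0$. The error in (3) is then $o(n)$, and
$$\lambda_M\langle K_c,K_{c'}\rangle=n\big(R(c,c')^p+o(1)\big). \tag{10}$$

Our main limit is
$$\frac kN\to C\in(0,1),\qquad \frac M{N^{(p+1)/2}}\to\alpha>0,\qquad\beta:=\lim\frac nk=\frac{p!\,a_p^2b^4\alpha^2}{2C^{p+1}}. \tag{11}$$
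Consider the scalar channel $\sqrt s\,c_0+Z$ with $c_0\sim{\rm Bernoulli}(C)$. Let $i(s)$ be its mutual information, and let $\rho(s)$ be the posterior probability that $c_0=1$. Put $Q(s)=E\rho(s)^2/C$, so that $i'=C(1-Q)/2$. The RS potential is
$$\Phi(q)=i(p\beta q^{p-1})+\frac{C\beta}2\big[1-pq^{p-1}+(p-1)q^p\big],\qquad0\le q\le1.$$
For $q>0$, its derivative has the sign of $q-Q(p\beta q^{p-1})$. Since $C\le Q<1$, every minimizer solves the saddle point equation
$$q=Q(p\beta q^{p-1}). \tag{12}$$

Below, $R$ without arguments is the overlap of $c$ with a posterior replica, and $\rho_l=P(c_l=1\mid D^M)$.

**Theorem 2.** *For the kernel SBC in the limit (11), the least generalization error tends to $1/2$, and*
$$N^{-1}I(c;D^M)\to\min_q\Phi(q).$$
*For all but countably many $\alpha$, the minimizer $q_*$ is unique. Whenever it is unique, put $s_*=p\beta q_*^{p-1}$. Then $R\to q_*$ in probability, and $(c_1,\rho_1)$ converges in law to $(c_0,\rho(s_*))$. In particular,*
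$$\min_{\hat c}\frac1NE|\hat c-c|^2\to C(1-q_*),\qquad\min_{\hat c}\frac1NE\,\#\{l:\hat c_l\ne c_l\}\to E\min\{\rho(s_*),1-\rho(s_*)\}.$$

Since $s_*\ge p\beta C^{p-1}$, both limiting errors vanish as $\alpha\to\infty$. Almost all components can thus be classified correctly as relevant or irrelevant while prediction is no better than guessing.

### 4.1 Interpolation

The following lemma adapts the argument of [12].

**Lemma 4.** *Let $c$ have any prior $\pi$ on the pruning vectors with $k$ ones. Let $\xi$ be a fixed polynomial with nonnegative coefficients. Suppose that $n\to\infty$ and that vectors $A_c$ satisfy $\langle A_c,A_{c'}\rangle=n(\xi(R(c,c'))+o(1))$ uniformly. Define*
$$J_c(s)=-E_W\ln\sum_{c'}\pi(c')\,e^{\sqrt sW\cdot(c'-c)-s|c'-c|^2/2},$$
$$\Phi_c(q)=J_c\big(n\xi'(q)/k\big)+\frac n2\big[\xi(1)-\xi(q)-(1-q)\xi'(q)\big].$$
*Then, uniformly in the prior,*
$$E\min_{q\in[0,1]}\Phi_c(q)-o(n)\le I(c;A_c+W)\le\min_{q\in[0,1]}E\Phi_c(q)+o(n).$$

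*Proof.* Fix $q$. Put $s=n\xi'(q)/k$, $e(q)=\xi(q)-q\xi'(q)$ and $A^t_c=(\sqrt tA_c,\sqrt{(1-t)s}\,c)$. For a set $B$ of positive prior mass, let
$$\varphi_B(t)=E_W\ln\sum_{c'\in B}\pi(c')\exp\Big(\langle W+A_c^t,A^t_{c'}\rangle-\tfrac12\|A^t_{c'}\|^2\Big).$$
When $B$ is the whole space, $\varphi_B(0)=sk/2-J_c(s)$, and the information equals $n\xi(1)/2-E\varphi_B(1)+o(n)$.

Gaussian integration by parts gives
$$\varphi_B'(t)=nE\Big[\Delta(R(c,c^1))-\tfrac12\Delta(R(c^1,c^2))\,\Big|\,c\Big]+o(n),\qquad\Delta(r)=\xi(r)-r\xi'(q).$$
Here $c^1,c^2$ are independent samples from the Gibbs measure on $B$. By convexity, $\Delta\ge e(q)$ on $[0,1]$.

For the whole space, the two overlaps have the same law after averaging over $c$, by the Nishimori identity. Hence $E\varphi'_B\ge ne(q)/2-o(n)$, which gives the upper bound.

For the lower bound, fix an integer $L$. Cover the space by the sets $B_q=\{c':|R(c,c')-q|\le1/L\}$, with $q\in\{0,1/L,\dots,1\}$. On $B_q$, interpolate using that same $q$. Then $\Delta(R(c,c^1))\le e(q)+O(1/L)$, so
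$$\varphi_{B_q}(1)\le sk/2-J_c(s)+ne(q)/2+O(n/L)+o(n).$$
Each restricted logarithm is $O(\sqrt n)$-Lipschitz in $W$ and so has variance $O(n)$. The unrestricted $\varphi(1)$ is therefore at most $\max_q\varphi_{B_q}(1)+O_L(\sqrt n)$. Average over $c$, and let $n$ and then $L$ tend to infinity. ∎

### 4.2 Mutual information with side observations

We add two side observations. The first is $\tilde Y=\sqrt{\gamma k}\,(c/\sqrt k)^{\otimes j}+W$, with $\gamma\ge0$ and an integer $j\ge1$. For the second, fix $r\in(0,1)$ and let $O_l$ be $c_l$ times an independent Bernoulli$(r)$ variable. The observation $S^\delta$ reveals each $O_l$ independently with probability $\delta$.

Put $\xi(q)=\beta q^p+\gamma q^j$ and $\iota(s)=Eh_2(r\rho(s))-Ch_2(r)$. We claim that $N^{-1}I(c;D^M,\tilde Y,S^\delta)$ converges to
$$\mathcal I(\beta,\gamma,\delta)=\min_q\Big\{(i+\delta\iota)(\xi'(q))+\frac C2\big[\xi(1)-\xi(q)-(1-q)\xi'(q)\big]\Big\}. \tag{13}$$

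By Theorem 1, we may replace $D^M$ by $Y_{\lambda_M}$. By (10), Lemma 4 then applies conditionally on $S^\delta$, with $k$ in the role of $n$. It remains to evaluate $J_c$.

Let $\pi^0$ be the product Bernoulli$(k/N)$ prior, and define $J^0_c$ as $J_c$ but with the prior $\pi^0(\cdot\mid S^\delta)$. Put $\Lambda=-\ln\pi^0(\sum_lc_l=k\mid S^\delta)\ge0$. Then $\pi(\cdot\mid S^\delta)\le e^\Lambda\pi^0(\cdot\mid S^\delta)$, and so $J_c\ge J_c^0-\Lambda$. Nonnegativity of relative entropy gives $EJ_c\le EJ_c^0$.

If $P_S$ and $P_S^0$ are the laws of $S^\delta$ under the two priors, Bayes' rule and Stirling's formula give
$$E\Lambda+{\rm KL}(P_S\|P_S^0)=-\ln\pi^0\Big(\sum_lc_l=k\Big)=O(\ln k). \tag{14}$$
In particular, $N^{-1}I(c;S^\delta)\to I(c_0;S_0)$, where $S_0$ is the scalar version of the side observation.

The quantity $J_c^0(s)$ is a sum of single-site terms. Each depends on the pair $(c_l,S^\delta_l)$, which takes finitely many values, and is continuous in $s$ and $k/N$. By the law of large numbers, $J_c^0(s)/N$ converges in mean to $I(c_0;\sqrt sc_0+Z\mid S_0)$, uniformly for bounded $s$. The two bounds of Lemma 4 thus agree. Since $I(c_0;S_0,\sqrt sc_0+Z)=i(s)+\delta\iota(s)$, this proves (13).

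### 4.3 Overlap and posterior marginals

*Proof of Theorem 2.* The first two assertions follow from Theorem 1 and from (13) at $\gamma=\delta=0$.

The function $\mathcal I(\beta,0,0)$ is concave, because it is a limit of Gaussian channel informations. It is therefore differentiable outside a countable set. At a point of differentiability, (12) shows that every minimizer $q$ satisfies $\partial_\beta\mathcal I=C(1-q^p)/2$. The minimizer is then unique.

Now assume uniqueness. The envelope theorem and (12) give, at $(\beta,0,0)$,
$$\partial_\beta\mathcal I=\frac C2(1-q_*^p),\qquad\partial_\gamma\mathcal I=\frac C2(1-q_*^j),\qquad\partial_\delta\mathcal I=\iota(s_*), \tag{15}$$
where the last two are right derivatives.

*The overlap.* By Lemma 1, $V_m=(a_p/d)(1-ER_m^p+o(1))$, where $R_m$ is the overlap after $m$ examples. Also, $V_m$ is nonincreasing. Let $M<M'=O(M)$, with corresponding values $n<n'$. Summing Lemma 3 gives
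$$\frac{n'-n}2(1-ER_{M'}^p)-o(n)\le I(c;D^{M'})-I(c;D^M)\le\frac{n'-n}2(1-ER_M^p)+o(n). \tag{16}$$
Using this on both sides of $\beta$, we deduce from (15) that $ER^p\to q_*^p$.

Let $R^\delta$ be the overlap given $(D^M,S^\delta)$. The I-MMSE bound gives $I(c;\tilde Y\mid D^M,S^\delta)\le\frac{\gamma k}2(1-E(R^\delta)^j)$. Hence
$$\limsup_NE(R^\delta)^j\le1-\frac2{C\gamma}\big[\mathcal I(\beta,\gamma,\delta)-\mathcal I(\beta,0,\delta)\big]. \tag{17}$$
Take $\delta=0$ and let $\gamma\to0$. We obtain $\limsup ER^j\le q_*^j$ for every $j$, so $P(R>q_*+\eta)\to0$ for every $\eta>0$. Together with $ER^p\to q_*^p$, this proves $R\to q_*$ in probability.

*The marginals.* Let $\rho_1^\delta$ be the posterior probability of $c_1=1$ given $D^M$ and $S^\delta$ with its first entry removed. Differentiating in the revealing probability gives
$$\frac1N\frac d{d\delta}I(c;D^M,S^\delta)=Eh_2(r\rho_1^\delta)-\frac kNh_2(r). \tag{18}$$
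For $\delta'\le\delta$, orthogonality of conditional expectations and symmetry give
$$E(\rho_1^{\delta'}-\rho_1)^2\le\frac kN(ER^\delta-ER).$$
In (17) take $j=1$, and let $\delta\to0$ and then $\gamma\to0$. Since $\mathcal I$ is continuous, the right side above vanishes as $N\to\infty$ and then $\delta\to0$.

Average (18) over $[0,\delta]$ and use (15). By uniform continuity of $h_2$,
$$Eh_2(r\rho_1)\to Eh_2(r\rho(s_*))\qquad(0<r<1).$$
For any variable $X\in[0,1]$ with mean $C$,
$$Eh_2(rX)=-Cr\ln r+rE[X-X\ln X]-\sum_{j\ge2}\frac{r^j\,EX^j}{j(j-1)}.$$
Every subsequential limit of $\rho_1$ therefore has the moments of $\rho(s_*)$, and hence its law. The joint law follows from $P(c_1=1\mid\rho_1)=\rho_1$. The two optimal errors are $E\rho_1(1-\rho_1)$ and $E\min\{\rho_1,1-\rho_1\}$. ∎

### 4.4 A vanishing fraction of relevant components

For $k=o(N)$ the transition takes the all-or-nothing form known for sparse tensors [14].

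**Corollary.** *For the kernel SBC, let $k\to\infty$, $k/N\to0$ and $H=\ln\binom Nk=o(k^p)$. Put*
$$M_*=\frac2{a_pb^2}\sqrt{\frac{k^pH}{p!}}.$$
*If $M/M_*\to\tau\in(0,\infty)$, then $I(c;D^M)/H\to\min\{\tau^2,1\}$. For $\tau<1$, every estimator that selects $k$ components finds an expected fraction $o(1)$ of the relevant ones. For $\tau>1$, a posterior sample finds an expected fraction $1-o(1)$.*

*Proof.* Here $n\sim2\tau^2H$ and $M=o(k^p)$. Without side observations, $J_c$ does not depend on $c$. By (14) it equals $Ni(s)+O(\ln k)$, where $i$ is taken at $C=k/N$.

We have $i(s)\le\min\{Cs/2,h_2(C)\}$. Given $c_0=1$, the posterior odds are $\frac C{1-C}e^{s/2+\sqrt sZ}$. For fixed $\eta>0$ they tend to zero in probability when $s\le(2-\eta)\ln(1/C)$, so $Q(s)\to0$ uniformly in that range. Since $i'=C(1-Q)/2\ge0$, it follows that $J_c(s)=\min\{ks/2,H\}+o(H)$ uniformly in $s$.

In Lemma 4 with $\xi(q)=q^p$, the two branches are minimized at $q=0$ and $q=1$. With Theorem 1 this gives $I(c;D^M)=\min\{n/2,H\}+o(H)$. By (16), $ER^p$ tends to $0$ for $\tau<1$ and to $1$ for $\tau>1$. Finally, any $\hat c$ with $k$ ones satisfies $E[\hat c\cdot c]/k\le\sqrt{ER}$ by the Cauchy–Schwarz inequality. ∎

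## 5. A Tractable Algorithm of BP Type

Throughout this section we work in the limit (11). The function $Q$ is continuous and nondecreasing, with $Q(0)=C$. The recursion
$$q_0=C,\qquad q_{t+1}=Q(p\beta q_t^{p-1})$$
therefore increases to the smallest solution $q_{\rm BP}$ of (12).

**Theorem 3.** *Consider the kernel SBC in the limit (11), with known parameters. For each $\eta>0$ there is a randomized algorithm that uses $O(MN^p)$ arithmetic operations and returns $\hat c\in\mathbb R^N$ with*
$$\limsup_NN^{-1}E|\hat c-c|^2\le C(1-q_{\rm BP})+\eta.$$
*The constant in the cost depends on $\eta,p,C,\beta$. If (12) has a unique solution, then*
$$\limsup_NN^{-1}\sum_lE(\hat c_l-\rho_l)^2\le\eta,$$
*and thresholding $\hat c$ at $1/2$ gives an asymptotic selection error within $2\sqrt\eta$ of the optimum. The solution is unique for every $\alpha$ if*
$$(p-1)^2(1-C)<e^2C^3. \tag{19}$$

For example, (19) holds for $p=2$ and $C\ge0.43$.

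### 5.1 Messages without self-reaction

The algorithm passes messages between the components through squared empirical interaction coefficients. We remove self-reaction algebraically, in place of an Onsager term. This combines the tree expansion of message passing [15] with color coding [16].

Take $2L$ commuting generators whose squares vanish. They generate a real algebra of dimension $4^L$. Independently and uniformly, assign one of the first $L$ generators, $\epsilon(l)$, to each component, and one of the others, $\zeta(\mu)$, to each example. For $|T|=p$ compute
$$Z_T=\frac1{\sqrt2M}\Big(\sum_\mu\zeta(\mu)\,y^\mu x_T^\mu\Big)^2.$$
Put $\nu=((p-1)!\,k^{p-1})^{-1/2}$. Starting from $X_l^0=C$, iterate
$$h_l^{t+1}=\nu\sum_{j_1,\dots,j_{p-1}}Z_{\{l,j_1,\dots,j_{p-1}\}}\prod_{i=1}^{p-1}\epsilon(j_i)X^t_{j_i},\qquad X_l^{t+1}=P_{t+1}(h_l^{t+1}). \tag{20}$$
The sum runs over ordered tuples of distinct indices other than $l$. The $P_t$ are real polynomials chosen below. After a fixed number $t$ of updates, $\hat c_l$ is the sum of the coefficients of $\epsilon(l)X_l^t$. Computing the $Z_T$ costs $O(MN^p)$, and each update costs $O(N^p)$.

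Expanding (20) produces rooted trees. A *tree* is a root with a finite list of branches. A *branch* is an edge consisting of that root and $p-1$ ordered children, each of which is the root of a tree.

For a collection $\mathcal H$ of $e$ distinct $p$-sets, put
$$U_{\mathcal H}=(\sqrt2M)^{-e}\sum\prod_{T\in\mathcal H}y^{\mu_T}x_T^{\mu_T}\,y^{\mu'_T}x_T^{\mu'_T},$$
where the $2e$ example indices in the sum are distinct. For a tree $\tau$ with $e$ edges, put $F_\tau(l)=\nu^e\sum U_{\mathcal H}$. This sum runs over the injective placements of the vertices in $\{1,\dots,N\}$ that send the root to $l$, and $\mathcal H$ is the resulting edge set.

The output $\hat c_l$ is a fixed linear combination of the $F_\tau(l)$, except that terms in which a generator repeats are omitted. We first analyze the sums without omissions.

### 5.2 Effective Gaussian moments

Put $\sigma=Mb^2/(\sqrt2\,d)$. Then $\sigma\to0$ and $\nu\sigma k^{p-1}\to\sqrt{p\beta}$.

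**Lemma 5.** *Uniformly over $c$ and over collections of bounded size,*
$$E[U_{\mathcal H}U_{\mathcal H'}\mid c]=(1+o(1))\prod_{T\in\mathcal H\triangle\mathcal H'}\sigma c_T.$$

*Proof.* Put $\hat u_T=\int F(g(x))x_T$ and $A_T=M\hat u_T^2/\sqrt2$. Given $g$, the examples are independent, with
$$E[yx_T]=\hat u_T,\qquad E[yx_T\,yx_{T'}]=\delta_{TT'}.$$
In a product of a term of $U_{\mathcal H}$ and a term of $U_{\mathcal H'}$, each example occurs at most twice. Its conditional expectation is either zero or a product of even powers of the $\hat u_T$. In particular, it is nonnegative.

A common set $T$ can share zero, one or two examples. These cases contribute $A_T^2$, $2\sqrt2A_T$ and $1$, respectively. Hence
$$E[U_{\mathcal H}U_{\mathcal H'}\mid g]=(1+O(M^{-1}))\prod_{T\in\mathcal H\triangle\mathcal H'}A_T\prod_{T\in\mathcal H\cap\mathcal H'}(1+2\sqrt2A_T+A_T^2). \tag{21}$$

If $c_T=0$, then $\hat u_T=0$. Otherwise expand
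$$\hat u_T=\sum_jF_j\int{\rm he}_j(g(x))\,x_T.$$
By Lemma 1(b), the term $j=1$ is $b\chi_kd^{-1/2}z_T$, where the $z_T$ are independent standard normal variables. The $j$-th term is a polynomial of degree $j$ in $w$, with variance
$$F_j^2\iint x_Tx'_TK_c(x,x')^j\le F_j^2\Big(\iint K_c^{2j}\Big)^{1/2}.$$

Fix integers $r\ge2$ and $J>2r$. By Lemma 1(a) and hypercontractivity, the terms $3\le j\le J$ are $o(d^{-1/2})$ in $L^r$. The remainder $X$ has $L^2$ norm $O(d^{-J/4})$, because the terms are orthogonal and $|K_c|\le1$. All its moments are bounded, because $|\hat u_T|\le1$. Thus
$$E|X|^r\le\|X\|_2\,\|X^{r-1}\|_2=o(d^{-r/2}).$$
It follows that $A_T/\sigma-z_T^2\to0$ in every $L^r$. Averaging (21) and using Hölder's inequality proves the lemma. ∎

### 5.3 Macroscopic dynamics and comparison with the RS solution

*Proof of Theorem 3.* Condition on $c$ and expand $E[F_\tau(l)F_{\tau'}(l)]$, where the trees have $e$ and $e'$ edges. Suppose that two placements share $v$ non-root vertices and $s$ edges. There are $O(N^{(p-1)(e+e')-v})$ such pairs. By Lemma 5, each contributes
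$$O(\nu^{e+e'}\sigma^{e+e'-2s})=O(N^{-(p-1)(e+e'-s)}).$$
Their total contribution is $O(N^{(p-1)s-v})$.

Each shared edge has $p-1$ children, and different edges have different children. Hence $v\ge(p-1)s$. Equality requires that, in each tree, every shared non-root vertex be a child of a shared edge. In the limit, therefore, the placements agree on a subtree containing the root and are otherwise disjoint.

Let $\mathsf m_\tau(c_l)$ and $\mathsf v_{\tau\tau'}(c_l)$ be the limiting first and second moments, and put $\bar{\mathsf v}=\mathsf v(1)+\frac{1-C}C\mathsf v(0)$. For branches $B,B'$ with child trees $\tau_i,\tau_i'$, define
$$\gamma_B=\sqrt{p\beta}\prod_i\mathsf m_{\tau_i}(1),\qquad\kappa_{BB'}=\frac1{(p-1)!}\sum_{\varpi\in S_{p-1}}\prod_i\bar{\mathsf v}_{\tau_i\tau'_{\varpi(i)}}.$$
The children of an unshared edge must be relevant, which leaves $k(1+o(1))$ choices for each. Those of a shared edge range over both relevant and irrelevant components. Counting the surviving placements gives
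$$\mathsf m_\tau(c_l)=\prod_Bc_l\gamma_B,\qquad\mathsf v_{\tau\tau'}(c_l)=\sum\ \prod_{\rm matched}\kappa_{BB'}\prod_{\rm unmatched}c_l\gamma_B. \tag{22}$$
The products are over root branches, and the sum is over partial matchings between those of $\tau$ and those of $\tau'$.

These formulas extend multilinearly. Suppose that $X^t$ has moments $\mathsf m=\mathsf m(1)$ and $\bar{\mathsf v}>0$. Put $\gamma=\sqrt{p\beta}\,\mathsf m^{p-1}$ and $\kappa=\bar{\mathsf v}^{\,p-1}$. By (22), the tree sums belonging to the powers $(h^{t+1})^r$ have limiting means $(c_l\gamma)^r$ and mixed second moments
$$\sum_j\binom rj\binom{r'}jj!\,\kappa^j(c_l\gamma)^{r+r'-2j}.$$
Define ${\rm He}_r(y;\kappa)$ by $e^{zy-\kappa z^2/2}=\sum_r{\rm He}_r(y;\kappa)z^r/r!$. The moments above are exactly those of ${\rm He}_r(Y;\kappa)$ for $Y=\gamma c_l+\sqrt\kappa Z$.

By the choice of $P_{t+1}$, we can therefore give $X^{t+1}$ the first two moments of any prescribed polynomial of $Y$. Polynomials are dense in $L^2$ of a finite Gaussian mixture, so they approximate the posterior mean of this scalar channel. The new pair $(\mathsf m,\bar{\mathsf v})$ can thus be made arbitrarily close to $(Q(s),Q(s))$, where $s=p\beta(\mathsf m^2/\bar{\mathsf v})^{p-1}$.

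Initially the pair is $(C,C)$. By continuity, for each fixed $t$ it can be made arbitrarily close to $(q_t,q_t)$. The limiting mean square error is $C(1-2\mathsf m+\bar{\mathsf v})$. We may therefore choose $t$ and the polynomials so that it is at most $C(1-q_{\rm BP})+\eta/2$.

Now consider the omitted terms. Each term of $F_\tau(l)$ is omitted with probability $O(1/L)$, independently of the data. As noted in Lemma 5, the product of any two terms has nonnegative expectation. The omitted part thus has second moment at most $O(1/L)\,EF_\tau(l)^2$. A sufficiently large fixed $L$ proves the first assertion.

If (12) has one solution, it equals both $q_{\rm BP}$ and $q_*$. The second assertion follows from Theorem 2 and the identity
$$E(\hat c_l-c_l)^2=E(\rho_l-c_l)^2+E(\hat c_l-\rho_l)^2.$$
Thresholding $\hat c_l$ in place of $\rho_l$ increases the error probability by at most $2E|\hat c_l-\rho_l|$.

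It remains to prove uniqueness under (19). The derivative of the scalar mean square error is minus the mean squared posterior variance [13]. Let $u$ and $v$ be the densities of $\mathcal N(\sqrt s,1)$ and $\mathcal N(0,1)$, weighted by $C$ and $1-C$. Then
$$CQ'(s)=\int\frac{u^2v^2}{(u+v)^3}\,dy\le\frac18\int\sqrt{uv}\,dy=\frac18\sqrt{C(1-C)}\,e^{-s/8}.$$
Since $Q\ge C$, we obtain $sQ'/Q\le\sqrt{1-C}/(eC^{3/2})$. Under (19), the map in (12) is a strict contraction in the variable $\ln q$. ∎

Some restriction on the parameters is needed for $q_{\rm BP}$ to be optimal. Take $C$ small and $\beta=3\ln(1/C)$. The bound $Q(s)\le Ce^s/(1-C)$ gives $q_{\rm BP}\le2C$. Hence $\Phi(q_{\rm BP})\ge(\frac32-o(1))C\ln(1/C)$ as $C\to0$, whereas $\Phi(1)\le h_2(C)\sim C\ln(1/C)$. The recursion then stops at a suboptimal solution. We do not prove that other efficient algorithms fail there.

## 6. Summary

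Under condition (2), the information that a Gaussian process classifier receives about its kernel is that of a white noise channel of strength $b^4\binom M2$, up to the error in (3), for every prior. For the kernel SBC without constant or linear harmonics, this yields the exact limits of identifying the relevant components. When a fixed fraction is relevant, identification takes of order $N^{(p+1)/2}$ examples, while generalization needs at least of order $N^p$. A message passing algorithm of cost $O(MN^p)$ reproduces the posterior relevance probabilities to any fixed accuracy when the saddle point is unique.

The results assume a correctly specified model. The constant in the cost of the algorithm may be large, and the algorithm has not been tested on data. Mismatched hyperparameters, and the computational difficulty of identification at small $C$, remain open.

## References

1. S. Uda and Y. Kabashima, Statistical mechanical development of a sparse Bayesian classifier, arXiv:cond-mat/0502051.
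2. J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, Optimal errors and phase transitions in high-dimensional generalized linear models, *PNAS* 116 (2019).
3. C. Luneau, J. Barbier and N. Macris, Information theoretic limits of learning a sparse rule, arXiv:2006.11313.
4. L. Comminges and A. Dalalyan, Tight conditions for consistency of variable selection in the context of high dimensionality, *Ann. Statist.* 40 (2012).
5. S. Jiang and S. Tokdar, Variable selection consistency of Gaussian process regression, *Ann. Statist.* 49 (2021).
6. W. Kong and G. Valiant, Estimating learnability in the sublinear data regime, NeurIPS 2018.
7. L. Zhu, D. Davis, D. Drusvyatskiy and M. Fazel, Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models, arXiv:2605.15082.
8. L. Beretta, N. Harms and C. Koch, Feature selection and junta testing are statistically equivalent, arXiv:2505.04604.
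9. N. Cristianini, J. Shawe-Taylor, A. Elisseeff and J. Kandola, On kernel-target alignment, NIPS 2001.
10. F. Krzakala, J. Xu and L. Zdeborová, Mutual information in rank-one matrix estimation, ITW 2016.
11. T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala and L. Zdeborová, Statistical and computational phase transitions in spiked tensor estimation, ISIT 2017.
12. A. El Alaoui and F. Krzakala, Estimation in the spiked Wigner model: a short proof of the replica formula, ISIT 2018.
13. D. Guo, S. Shamai and S. Verdú, Mutual information and minimum mean-square error in Gaussian channels, *IEEE Trans. Inf. Theory* 51 (2005); D. Guo, Y. Wu, S. Shamai and S. Verdú, Estimation in Gaussian noise: properties of the minimum mean-square error, *ibid.* 57 (2011).
14. J. Niles-Weed and I. Zadik, The all-or-nothing phenomenon in sparse tensor PCA, NeurIPS 2020.
15. M. Bayati, M. Lelarge and A. Montanari, Universality in polytope phase transitions and message passing algorithms, *Ann. Appl. Probab.* 25 (2015); A. Montanari and A. Wein, Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation, arXiv:2212.06996.
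16. N. Alon, R. Yuster and U. Zwick, Color-coding, *J. ACM* 42 (1995); S. Hopkins and D. Steurer, Efficient Bayesian estimation from few samples: community detection and related problems, FOCS 2017.
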